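# On the Necessity of Exact Koopman Embeddings for Optimal Control of Analytic Systems with a Finite Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a nonlinear system has an exact Koopman linear embedding, one finite dictionary expresses its optimal feedback for every quadratic cost. This paper proves the converse. We consider discrete-time real-analytic systems whose linearization $(A,B)$ is stabilizable, with $B\neq0$ and $[A\ B]$ of full row rank. We show that 1) the optimal feedback laws, or the optimal value functions, of all positive definite quadratic stage costs span a finite-dimensional space on a neighborhood of the origin if and only if the system has a global exact Koopman linear embedding. Costs without a cross term suffice when $A$ is nonresonant. Moreover, 2) if the system is nonlinear and its linearization is controllable, each finite dictionary is optimal only for a null set of costs. In contrast, 3) for any compact set of weights $(Q,R)$ and any $\varepsilon>0$, the LQR laws of a single lifted linear model are exponentially stabilizing and $(1+\varepsilon)$-optimal on a ball independent of $\varepsilon$. This model need not be an accurate predictor.

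## 1. Introduction

The linear quadratic regulator (LQR) is easy to retune: when the weights change, only a gain matrix changes. For a nonlinear plant, each choice of weights leads to a new Bellman equation. Power series give local solutions (Al'brekht, 1961; Lukes, 1969), but there is no general finite formula.

Koopman methods try to recover this convenience. They lift the state through a finite dictionary and apply LQR or model predictive control (MPC) to a linear model of the lifted state (Brunton et al., 2016; Korda and Mezić, 2018). In their stability analysis of Koopman MPC, Shang et al. (2025, Lemma 2) showed that an exact lifted model makes the Koopman LQR law globally optimal for the plant. The same dictionary then serves all weights.

Exact models are now well understood. Shang et al. (2026) showed that they require a linear subsystem driven by an autonomous one, and Heeg and Worthmann (2026) obtained a similar obstruction in continuous time. These results concern *prediction*, and optimal control can require less. An MPC scheme with a wrong model can be optimal once its cost is modified (Gros and Zanon, 2020), and models are often trained directly for control performance (Amos et al., 2018; Mayfrank et al., 2024). Riccati equations for nonlinear plants also exist in infinite dimensions (Tang, 2026; Elias et al., 2026). To our knowledge, it has remained open whether a *finite* dictionary can deliver optimal control for all weights on a plant with no exact model.

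We answer this question for analytic plants with a stabilizable, nondegenerate linearization (Assumption 1). If one finite dictionary spans the optimal laws or values of all quadratic costs near the origin, the plant has a global exact embedding (Theorem 1). Nothing is assumed about the regularity of the dictionary, the accuracy of a model, or how the gains are computed. For a nonlinear plant with controllable linearization, a dictionary can be optimal only for a null set of weights (Theorem 2). Without an exact embedding, each dictionary size has a positive suboptimality floor (Corollary 1). If the dimension may grow, however, one lifted linear model is locally near-optimal on a whole compact set of weights $(Q,R)$ (Theorem 3).

Section 2 states the problem. Sections 3 and 4 treat exact and approximate optimality, and Section 5 concludes. The proofs are in Appendix A.

## 2. Preliminaries and Problem Statement

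Consider the system
$$x_{t+1}=f(x_t,u_t),\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m. \tag{1}$$
Throughout, $f$ is continuous, is real-analytic near the origin, and satisfies $f(0,0)=0$. We write $A=f_x(0,0)$ and $B=f_u(0,0)$.

**Assumption 1.** The map $f$ is real-analytic on $\mathbb R^n\times\mathbb R^m$, the pair $(A,B)$ is stabilizable, $B\ne0$, and $\operatorname{rank}[A\ B]=n$.

The rank condition holds whenever $A$ is invertible, as it is for a sampled flow. We use Kalman coordinates $x=\operatorname{col}(y,\zeta)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$, in which
$$A=\begin{bmatrix}A_1&A_{12}\\0&A_2\end{bmatrix},\qquad B=\begin{bmatrix}B_1\\0\end{bmatrix}.$$
Here $(A_1,B_1)$ is controllable and $n_1\ge1$. The matrix $A_2$ is invertible and Schur stable, and $n_2=0$ is allowed.

### 2.1 Nonlinear quadratic regulation

A *weight* is a matrix $\theta=\begin{bmatrix}Q&S\\S^\top&R\end{bmatrix}\succ0$. It is *separable* if $S=0$. It defines the stage cost and optimal value
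$$\ell(x,u)=\|x\|_Q^2+2x^\top Su+\|u\|_R^2,\qquad V_\theta(x)=\inf\Big\{\sum_{t\ge0}\ell(x_t,u_t):\ (1),\ x_0=x\Big\}. \tag{2}$$
An input $u$ is *optimal at* $x$ if $\ell(x,u)+V_\theta(f(x,u))=V_\theta(x)<\infty$. The following local result is classical in the theory of Al'brekht and Lukes. A proof is in Appendix A.1.

**Lemma 1.** Let $(A,B)$ be stabilizable. All $V_\theta$ are finite on a common neighborhood $\mathcal N_0$ of the origin. Near each point $(\theta,0)$, the optimal input $\pi_\theta(x)$ is unique, and $V_\theta(x)$ and $\pi_\theta(x)$ are jointly analytic in $(\theta,x)$. Their lowest-order terms are the LQR value and law of $(A,B)$.

### 2.2 Koopman LQR

As in Shang et al. (2025), a *lifted linear model* consists of a continuous dictionary $\Psi:\mathbb R^n\to\mathbb R^{n_z}$ and a system $z^+=A_zz+B_zu$. We require $\Psi(0)=0$, $x=C\Psi(x)$, $(A_z,B_z)$ stabilizable, and $(A_z,C)$ observable. The *Koopman LQR law* is $u=K_\theta\Psi(x)$, where $K_\theta$ is the LQR gain of $(A_z,B_z)$ for the stage cost $\ell(Cz,u)$.

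The model is an *exact Koopman linear embedding* if
$$\Psi(f(x,u))=A_z\Psi(x)+B_zu\qquad\text{for all }(x,u).$$
In that case, every input sequence has the same cost in the plant and in the model. Hence $K_\theta\Psi(x)$ is optimal at every $x$, and $V_\theta$ is a quadratic form in $\Psi$. This is Lemma 2 of Shang et al. (2025), extended to $S\neq0$ by completing the square.

### 2.3 Problem statement

We ask which plants have one finite dictionary that expresses the solution of (2) for all weights, and what changes if a small loss is allowed. Results for separable weights use the following generic condition.

**Definition 1.** The matrix $A$ is *nonresonant* if its eigenvalues are distinct and nonzero, and no product of three or more of them, with repetitions allowed, equals $1$.

## 3. Exact Optimality with a Finite Dictionary

### 3.1 The converse of Koopman LQR optimality

**Theorem 1.** Under Assumption 1, the following are equivalent.

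**(a)** System (1) has an exact Koopman linear embedding.

**(b)** There are a neighborhood $\mathcal N$ of the origin and a map $\Psi:\mathcal N\to\mathbb R^d$ such that, for every weight $\theta$, some matrix $K_\theta$ makes $K_\theta\Psi(x)$ optimal at every $x\in\mathcal N$.

**(c)** On some neighborhood $\mathcal N\subseteq\mathcal N_0$ of the origin, the functions $V_\theta$ span a finite-dimensional space.

**(d)** The dynamics have the form
$$f(x,u)=Ax+Bu+\varphi(\zeta). \tag{3}$$
With $\zeta^+=h(\zeta)$ denoting the second block of (3), the components of $\varphi\circ h^t$, $t\ge0$, span a finite-dimensional space.

If $A$ is nonresonant, it suffices to require (b) or (c) for separable weights.

The equivalence of (a) and (d) is essentially that of Shang et al. (2026). The new content is that (b) and (c) each imply them. Condition (b) covers any design method whose output is linear in a fixed dictionary, even if it fits a new model for each weight. The hypothesis is local in the state, while the conclusion is global.

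The proof treats the weights as complex variables. The Taylor coefficients of $V_\theta$ are rational functions of the Riccati matrix, with poles where a product of closed-loop eigenvalues equals $1$. For example, take $x^+=ax+u+x^2$, $R=1$, $S=0$, and closed-loop eigenvalue $\lambda$. The cubic coefficient is $2(a-\lambda)/(1-\lambda^3)$.

We show that every nonlinearity creates such a pole. A finite dictionary bounds the orders of all poles. Rescaling at a pole then produces a polynomial closed loop with a polynomial inverse. Its Jacobian determinant must be constant, and this excludes nonlinearity in the controlled variables. Details are in Appendices A.2–A.4.

### 3.2 Controllable plants and a suboptimality floor

**Theorem 2.** Suppose $(A,B)$ is controllable and $f$ is analytic but not linear near the origin. Let $\mathcal H$ be a finite-dimensional space of germs at the origin. Then the set of weights for which $V_\theta\in\mathcal H$ or $\pi_\theta\in\mathcal H^m$ has Lebesgue measure zero. If $A$ is nonresonant, the same holds within the separable weights.

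In particular, for such a plant and almost every weight, neither $V_\theta$ nor $\pi_\theta$ is a polynomial. Theorem 2 also covers Koopman MPC with a quadratic terminal cost and constraints that are inactive at the origin. Near the origin that law is linear in $\Psi(x)$, whatever the model and horizon.

**Corollary 1.** Suppose Assumption 1 holds and (1) has no exact Koopman linear embedding. Fix $d$ and a neighborhood $\mathcal N\subseteq\mathcal N_0$ of the origin. There are $\varepsilon_d>0$ and finitely many pairs $(\theta,x)$, with $x\in\mathcal N$, that have the following property. For every $\Psi:\mathbb R^n\to\mathbb R^d$ and all gains $K_\theta$, the law $K_\theta\Psi$ costs at least $V_\theta(x)+\varepsilon_d$ on one of these pairs.

For the plants of Theorem 2, the weights can be chosen in any given set of positive measure. If $A$ is nonresonant, this also holds within the separable weights.

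**Example 1.** The inverted pendulum of Shang et al. (2025) has a controllable linearization with eigenvalues $\lambda_\pm=0.998\pm0.002\sqrt{982}$. If $\lambda_+^i\lambda_-^j=1$, conjugation in $\mathbb Q(\sqrt{982})$ gives $(\lambda_+\lambda_-)^{i+j}=1$. Since $\lambda_+\lambda_-=0.992076$, the matrix $A$ is nonresonant. Thus, for any finite dictionary and almost every $(Q,R)$, no gain is optimal on a neighborhood of the origin. □

**Example 2.** Nonresonance cannot be dropped from the last statement of Theorem 2. Let $A=\operatorname{diag}(1/2,4)$, $B=\operatorname{col}(1,1)$ and $W(x)=x_1^2x_2$, so that $W\circ A=W$. The invertible matrix $\Sigma=\begin{bmatrix}-4/3&1\\1&1/15\end{bmatrix}$ solves $A\Sigma A^\top=\Sigma+BB^\top$. Let $c(x)=W(x)+O(\|x\|^4)$ be the critical value near zero of
$$s\mapsto W(s)+(x-s)^\top\Sigma^{-1}(x-s).$$
Eliminating $v$ first and then replacing $s$ by $As$ shows that $c(x)=\min_v\{v^2+c(Ax+Bv)\}$ locally. By the Morse lemma,
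$$v^2+c(Ax+Bv)-c(x)=U(x,v)^2$$
for an analytic $U$ with linear part $v$. Define $f$ near the origin by $f(x,U(x,v))=Ax+Bv$, and extend it continuously.

This plant is nonlinear, since $U^2-v^2$ has cubic part $W(Ax+Bv)-W(Ax)\neq0$. The terms in $c$ telescope. Hence, for every separable weight, $V_\theta$ equals a quadratic form minus $Rc$ near the origin. The construction is analogous to the gauge transformation behind the filter of Beneš (1981). □

## 4. Near-Optimality with a Single Lifted Model

A large dictionary can approximate the optimal laws if the gains are chosen freely. The next result is stronger: the gains can be the Riccati gains of one model, computed with the unmodified weights. Let $\mathcal B_r$ be the closed ball of radius $r$ about the origin.

**Theorem 3.** Let $(A,B)$ be stabilizable and let $\Theta$ be a compact set of separable weights. There is $r>0$ such that, for every $\varepsilon>0$, some lifted linear model with a polynomial dictionary has the following property. For every $\theta\in\Theta$, its Koopman LQR law exponentially stabilizes (1) from $\mathcal B_r$, with cost at most $(1+\varepsilon)V_\theta(x)$ for all $x\in\mathcal B_r$.

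The proof, in Appendix A.6, places the delays of a finite impulse response so that the Riccati gain reproduces prescribed polynomials in $Q$ and $R^{-1}$. The model is built from the optimal laws and need not predict the plant, so this is an existence result and not an identification method. For the pendulum of Example 1 and any $\Theta$ of positive measure, Corollary 1 forces $n_z\to\infty$ as $\varepsilon\to0$.

**Remark 1 (Comparison with existing results).** Shang et al. (2026) and Heeg and Worthmann (2026) derive the structure of the plant from exact prediction under all inputs. Theorem 1 derives it from optimal inputs alone. Shang et al. (2025) and Abuduweili and Liu (2026) obtain local stability from small or first-order vanishing prediction errors, but do not characterize optimality. Theorem 1 has a similar aim to the classification of finite-dimensional filters and information states (Beneš, 1981; Charalambous, 1998), which we do not use. Unlike the construction of Gros and Zanon (2020), Theorem 3 keeps the stage cost and covers a continuum of weights with one linear model.

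Our proofs borrow three classical ideas: Al'brekht's recursion, Poincaré's use of resonances as obstructions, and rescaling by a Newton polygon. □

## 5. Conclusions

For analytic discrete-time plants satisfying Assumption 1, a finite dictionary solves all quadratic regulation problems exactly when an exact Koopman linear embedding exists. Training for control performance cannot enlarge this class. Local near-optimality on a compact set of separable weights, in contrast, is attainable with one lifted linear model for every such plant. We have not obtained explicit bounds on $\varepsilon_d$. Such bounds, feedback laws that are rational in the dictionary, and the continuous-time classification are left for future work.

## Appendix A. Technical proofs

A *form* is a homogeneous polynomial, and $F^{[k]}$ is the part of degree $k$ of a power series $F$. A point of an irreducible complex variety is *generic* if it avoids a suitable countable union of proper subvarieties.

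### A.1 Proof of Lemma 1

Choose $K_0$ with $A+BK_0$ Schur stable and write $u_t=K_0x_t+v_t$. By the analytic implicit function theorem in $\ell^2$, the trajectories of small $\ell^2$ norm are parametrized analytically by $(x_0,v)$. The cost is analytic in $(\theta,x_0,v)$. Its quadratic part is the LQR cost, whose Hessian in $v$ is coercive.

The choice $v=0$ costs $O(\|x_0\|^2)$ on a neighborhood independent of $\theta$. Since $\theta\succ0$, any trajectory that does at least as well has norm $O(\|x_0\|)$. For small $x_0$, it therefore lies in a ball where the cost is strictly convex in $v$. A second use of the implicit function theorem gives a unique minimizer, analytic in $(\theta,x_0)$. ∎

### A.2 Taylor coefficients as rational functions

We prove that (b) or (c) implies (d) using only separable weights, under the following condition.

**(N)** $A$ is invertible, $A_1$ has distinct eigenvalues, and no product of three or more eigenvalues of $A$ equals $1$.

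This covers nonresonant $A$, and it also gives the general case. Indeed, choose $K_0$ so that $A_1+B_1K_0$ has distinct eigenvalues in $(0,1)$. The plant $f(x,K_0y+v)$ satisfies (N), and its separable costs are positive definite costs for $f$. It inherits (c), and it inherits (b) once $y$ is appended to $\Psi$. Property (d) is unchanged by this feedback.

Let $P$ and $N$ be complex symmetric matrices with $\Gamma=I+B^\top PBN$ invertible. They stand for the Riccati matrix and $R^{-1}$. Put
$$K=-N\Gamma^{-1}B^\top PA,\qquad A_K=A+BK,\qquad Q=P-A^\top PA_K.$$
We seek formal series $V=x^\top Px+\cdots$ and $v$, with $v(0)=0$, that satisfy
$$V=x^\top Qx+v^\top Nv+V\circ g,\qquad 2v+f_u(x,\pi)^\top(\nabla V)\circ g=0, \tag{4}$$
where $\pi=Nv$ and $g=f(x,\pi)$. For $N=R^{-1}$, these are the Bellman equation and its stationarity condition.

The lowest-order terms give $\pi^{[1]}=Kx$. For $k\ge2$, the next terms give
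$$V^{[k+1]}-V^{[k+1]}\circ A_K=\cdots,\qquad \Gamma v^{[k]}+\tfrac12B^\top(\nabla V^{[k+1]})\circ A_K=\cdots. \tag{5}$$
The right sides are polynomial in $N$ and in the coefficients of $f$, of $V^{[j]}$ for $j\le k$, and of $v^{[j]}$ for $j<k$. The term $v^{[k]}$ cancels from the first equation because $v^{[1]}=-B^\top PA_Kx$.

Let $\Delta_k$ be the determinant of $W\mapsto W-W\circ A_K$ on forms of degree $k$. By (5), all coefficients of $V$ and $\pi$ are uniquely determined rational functions of $(P,N)$. They are regular wherever $\det\Gamma$ and the relevant $\Delta_k$, $k\geq3$, are nonzero. By (N), this includes every point with $P=0$.

These determinants depend only on $P_{11},N,A_1,B_1,A_2$. Hence the coefficients are *polynomials* in $P_{12},P_{22},A_{12}$ and the nonlinear coefficients of $f$. At the parameters of a separable weight, they are the Taylor coefficients of $V_\theta$ and $\pi_\theta$.

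From now on, $X=\pi$ under (b) and $X=V$ under (c).

**Lemma 2.** Under (b) or (c), the following hold.

**(F)** The coefficients of $X$ span a finite-dimensional space of rational functions.

**(G)** For $P_{22}=0$, their degree in $P_{12}$ is at most $1$ under (b), and at most $2$ under (c).

*Proof.* The array of Taylor coefficients of $X_\theta$, with one row for each $\theta$, has finite rank. The map $\theta\mapsto(P,R^{-1})$ is a diffeomorphism onto an open set of real parameters. A linear relation among rational functions that holds on a set of positive measure holds identically. This gives (F).

For (G), write $X_\theta$ also for the given function on $\mathcal N$, and assume $\mathcal N\subseteq\mathcal N_0$. These functions span a finite-dimensional space. Its elements that vanish near the origin all vanish on one common neighborhood, and we shrink $\mathcal N$ to it. Every element is now determined by its Taylor series. So, for each $x\in\mathcal N$, the value $X_\theta(x)$ is a fixed finite linear combination of Taylor coefficients of $X_\theta$.

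Fix $Q_{11}$ and $R$, which fixes $P_{11}$ and the upper left block $A_c$ of $A_K$. The formula for $Q$ gives
$$Q_{12}=P_{12}-A_c^\top(P_{11}A_{12}+P_{12}A_2),\qquad Q_{22}=P_{22}-A_2^\top P_{22}A_2+q(P_{12}),$$
with $\deg q\le2$. As $A_c$ and $A_2$ are Schur stable, this system has a polynomial inverse. Thus $X_\theta(x)$ is polynomial in $(Q_{12},Q_{22})$.

Replace $(Q_{12},Q_{22})$ by $(tQ_{12},t^2Q_{22})$ with $t\ge1$. The weight stays positive definite. Comparison with a fixed input sequence gives $V_\theta(x)=O(t^2)$, so optimal inputs are $O(t)$. Hence $X_\theta$ has degree at most $1$ in $t$ under (b), and at most $2$ under (c). This holds on an open set of weights, so it bounds the degree of each coefficient when $Q_{12}$ counts once and $Q_{22}$ twice. Substituting the displayed formulas gives (G). ∎

### A.3 Poles of the coefficients

By (N) and the Hautus test, $(A_1,B_1\bar u)$ is controllable for almost every $\bar u\in\mathbb R^m$. Fix such a vector and set $N=\bar u\bar u^\top$ and $P_{22}=0$. This restriction is well defined because the coefficients are regular at $P=0$. Equation (4) becomes that of the single-input plant $f(x,\bar uu)$ with $R=1$, and (F) and (G) persist.

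We therefore take $m=1$ and $B=\operatorname{col}(b,0)$, and write
$$M=1+b^\top P_{11}b,\qquad K=[K_1\ K_2]=-B^\top PA/M,\qquad A_c=A_1+bK_1.$$
Let $\partial$ be the derivative in the direction $B$.

**Resonant hypersurfaces.** A *resonant hypersurface* is an irreducible component $D$ of some set $\{\Delta_k=0,\ M\ne0\}$ with $k\ge3$. A series has a *pole on $D$* if one of its coefficients does.

We have $A_c^{-1}=A_1^{-1}(I+bb^\top P_{11})$. By pole placement, its characteristic polynomial is an affine function of $P_{11}$ onto the monic polynomials of degree $n_1$.

Let $\lambda=(\lambda_1,\dots,\lambda_{n_1})$ be the eigenvalues of $A_c$. The equation $\Delta_k=0$ means that $\nu\lambda^\beta=1$ for a multi-index $\beta$ and a product $\nu$ of $k-|\beta|$ eigenvalues of $A_2$. Since $A_2$ is Schur stable, $\beta\neq0$ and $|\nu|\le1$. So each $D$ is given, up to the order of the eigenvalues, by
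$$\lambda^\alpha=\gamma,\qquad |\gamma|\ge1, \tag{6}$$
where $\alpha\in\mathbb Z_{\ge0}^{n_1}$ has greatest common divisor $1$.

We approach a generic point $P_0\in D$ along $P=(1-\delta)P_0$ as $\delta\downarrow0$. This line passes through $P=0$, so all coefficients are rational in $\delta$. A coefficient is unbounded as $\delta\downarrow0$ exactly when it has a pole on $D$.

**Lemma 3.** At a generic point of $D$, let $W\neq0$ be a form of positive degree with $W\circ A_K=W$.

1. We have $\partial W\neq0$. If $\partial^2W=0$, then $W$ has degree exactly one in $y$.
2. If $n_2\ge1$ and $A_{12}=0$, neither $W$ nor $(\partial W)\circ A_K$ vanishes identically on $\{y=0\}$.

Part 1 also holds when the parameters are restricted to $P_{12}=0$.

*Proof.* On the set (6), a monomial $\lambda^\beta$ with $\beta\in\mathbb Z^{n_1}$ is constant only if $\beta\in\mathbb Z\alpha$. So, at a generic point, the $\lambda_i$ are distinct and $\nu\lambda^\beta=1$ forces $\beta\in\mathbb Z\alpha$. Also, no $\lambda_i$ is an eigenvalue of $A_2$; if $\alpha=e_i$, this follows from $|\lambda_i|\ge1$.

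By controllability, there are linear forms $\xi_i$ with $\xi_i\circ A_K=\lambda_i\xi_i$ and $\xi_i(B)=1$. In the coordinates $(\xi,\zeta)$ we have $\partial=\sum_i\partial/\partial\xi_i$ and
$$W=\sum_{j\ge1}\xi^{j\alpha}c_j(\zeta),\qquad c_j\circ A_2=\gamma^{-j}c_j.$$
The summands have different degrees in $\xi$. Moreover, $\partial\xi^{j\alpha}\ne0$, and $\partial^2\xi^{j\alpha}=0$ only if $j|\alpha|=1$. This proves part 1.

For part 2, we have $\xi_i(0,\zeta)=K_2(\lambda_iI-A_2)^{-1}\zeta$, where $K_2=-b^\top P_{12}A_2/M$ is a generic row vector. Thus $q(\zeta):=\xi^\alpha(0,\zeta)$ is a nonzero polynomial. On $\{y=0\}$,
$$W=\sum_jq^jc_j,\qquad (\partial W)\circ A_K=T\sum_jjq^jc_j,\qquad T=\sum_i\frac{\alpha_i}{\lambda_i\xi_i(0,\zeta)}.$$
Take $\zeta$ with $A_2\zeta=\mu\zeta$ and $K_2\zeta=1$. Then $T(\zeta)=\sum_i\alpha_i(1-\mu/\lambda_i)$. If $\alpha=e_i$, this is nonzero because $|\lambda_i|>|\mu|$. Otherwise $\alpha$ has at least two nonzero entries, and the sum is unbounded on (6), hence generically nonzero. So $T\not\equiv0$.

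Suppose that $\sum_j\kappa_jq^jc_j=0$, with $\kappa_j=1$ or $\kappa_j=j$. Evaluating at $A_2^t\zeta$ shows that $\gamma^{-t}q(A_2^t\zeta)$ is a root of $s\mapsto\sum_j\kappa_jc_j(\zeta)s^j$ for every $t\geq0$. For generic $\zeta$, these roots are nonzero and tend to zero, so there are infinitely many. Hence every $c_j$ vanishes, a contradiction. ∎

The next lemma will show that a nonlinearity creates a pole.

**Lemma 4.** Let $d\geq0$. Let $U$ be an operator on a finite-dimensional complex space $E\ne0$, each of whose eigenvalues is a product of at least $2-d$ eigenvalues of $A_2$ (the empty product is $1$). Let $\chi(y,u)$ be a form of degree $d$ with values in $E^n$, whose coefficients lie in no proper $U$-invariant subspace of $E$. Let $w$ be the $E$-valued form of degree $d+1$ that solves
$$w(y)-Uw(A_cy)=(A_cy)^\top[P_{11}\ P_{12}]\,\chi(y,K_1y). \tag{7}$$
Then, for each eigenvalue $\nu$ of $U$, the form $w$ has a pole on a resonant hypersurface on which $\nu\lambda^\beta=1$ for some $|\beta|=d+1$.

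*Proof.* Apply a nonzero functional $\tau$ with $\tau U=\nu\tau$. Its kernel is invariant, so $\tau\chi\ne0$. We may thus assume $E=\mathbb C$, $U=\nu\neq0$ and $\chi\ne0$.

Suppose there is no such pole. Restore the parameter $R$ by setting $M=R+b^\top P_{11}b$. Then $w$ is rational and homogeneous of degree one in $(P_{11},P_{12},R)$, and its poles lie in the hyperplanes $\{R=0\}$ and $\{M=0\}$. We find a regular point on each.

On $\{R=0\}$, take $P_{11}=l^\top l$ for a row vector $l$ with $lb\ne0$. Then
$$K_1=-lA_1/(lb),\qquad lA_c=0. \tag{8}$$
Choose a gain $K_d$ with $A_1+bK_d$ nilpotent, and let $l$ be a left null vector of that matrix. Controllability gives $lb\ne0$, and (8) gives $K_1=K_d$. The operator on the left of (7) is then invertible, so $w$ is regular there.

On $\{M=0\}$, use $G=A_1^{-1}(I+bb^\top P_{11}/R)$, which equals $A_c^{-1}$ when $M\neq0$. Equation (7) becomes
$$w(Gy)-\nu w(y)=y^\top[P_{11}\ P_{12}]\,\chi(Gy,-b^\top P_{11}y/R).$$
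Take $R=1$ and choose $P_{11}$ so that $G$ is nilpotent. Then $M=0$, and the operator on the left is invertible.

Thus $w$ has no poles, so it is linear in $(P_{11},P_{12},R)$. By (N) it vanishes at $P=0$, $R=1$, so it does not depend on $R$. Now take $R=0$ and $[P_{11}\ P_{12}]=l^\top[l\ l']$ with generic row vectors $l,l'$. The operator in (7) is invertible, and the right side vanishes by (8). These matrices span the parameter space, so $w\equiv0$. Hence the right side of (7) vanishes identically.

Finally, take $y\ne0$ and $u\ne0$ with $y^+=A_1y+bu\ne0$. For generic $P$, put $R=-b^\top P_{11}y^+/u$. Then $Mu=-b^\top P_{11}A_1y\neq0$, so $K_1y=u$. It follows that $(y^+)^\top[P_{11}\ P_{12}]\chi(y,u)=0$ for generic $P$, and so $\chi(y,u)=0$. This contradicts $\chi\neq0$. ∎

Finite dimension, in contrast, restricts the poles.

**Lemma 5.** The following hold, also when the parameters are restricted to $P_{12}=0$.

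1. If $V$ has a pole on a resonant hypersurface $D$, so does $\pi$.
2. If (F) holds and $V$ has no monomial of degree exactly one in $y$, then $V$ has no pole on any resonant hypersurface.

*Proof.* Approach a generic $P_0\in D$ as above. For $s\ge0$, set
$$V^\delta(x)=\delta^{-2s}V(\delta^sx),\qquad \pi^\delta(x)=\delta^{-s}\pi(\delta^sx).$$
This pair solves (4) for the plant $\delta^{-s}f(\delta^sx,\delta^su)$, whose coefficients converge as $\delta\downarrow0$.

We claim that $V^\delta$ converges coefficientwise if and only if $\pi^\delta$ does. If $V^\delta$ converges, so does $\pi^\delta$, by the second equation of (5). Conversely, suppose $\pi^\delta$ converges, and let $k+1$ be the first degree at which $V^\delta$ diverges. For some $\sigma>0$, the form $\delta^\sigma(V^\delta)^{[k+1]}$ has a limit $W\ne0$. Multiplying (5) by $\delta^\sigma$ gives $W=W\circ A_K$ and $(\partial W)\circ A_K=0$. As $A_K$ is invertible, this contradicts Lemma 3. The claim with $s=0$ proves part 1.

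For part 2, suppose $V$ has a pole on $D$. For $k\geq1$, let $o_k$ be the pole order at $\delta=0$ of $\pi^{[k+1]}$ if $X=\pi$, and of $V^{[k+2]}$ if $X=V$. These orders are not all zero, and they are bounded by (F). Hence $s=\max_ko_k/k$ exists and is positive.

With this $s$, the series $X^\delta$ converges to a *polynomial* that has a nonzero term beyond its lowest degree. By the claim, both limits $V^0$ and $\pi^0$ exist. They solve (4) for the linear plant $Ax+Bu$. The series $V^0$ is not quadratic, since otherwise $\pi^0$ would be linear.

Put $p=\frac12\nabla V^0$ and $g=Ax+B\pi^0$. Stationarity and the derivative of the Bellman equation give
$$\pi^0=-B^\top p\circ g,\qquad p=Qx+A^\top p\circ g. \tag{9}$$
We show that both $\pi^0$ and $B^\top p$ are polynomials. If $X=V$, this follows from $\pi^0=-B^\top A^{-\top}(p-Qx)$. If $X=\pi$, let $q_j=(A^{-j}B)^\top p$. By (9), $q_{j+1}-q_j\circ g$ is linear and $q_0\circ g=-\pi^0$. So $q_j$ is a polynomial for every $j\ge1$. By the Cayley–Hamilton theorem, $q_0$ is a linear combination of these.

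Thus $g$ and $G(x)=A^{-1}(x+BB^\top p(x))$ are polynomial maps, and (9) gives $G\circ g=\mathrm{id}$. The polynomials $(\det DG)\circ g$ and $\det Dg$ have product $1$, so both are constant. Since $g$ is locally invertible,
$$\det DG=\big(1+\tfrac12\partial^2V^0\big)/\det A$$
is constant.

Let $W$ be the lowest nonzero part of $V^0$ of degree at least three. Then $\partial^2W=0$, and $W\circ A_K=W$ by (5). By Lemma 3, $W$ contains a monomial of degree one in $y$. Every monomial of $V^0$ occurs in $V$, a contradiction. ∎

### A.4 Proof of Theorem 1

Section 2.2 shows that (a) implies (b) and (c). Assume (b) or (c), and use the single-input restriction of Appendix A.3. We need two identities.

*First variation.* Suppose the lowest part of $f-\bar f$ is a form $\chi$ of degree $k\ge2$, and let $\bar V,\bar\pi$ solve (4) for $\bar f$. The two solutions agree in lower degrees, and $W=(V-\bar V)^{[k+1]}$ and $\varrho=(\pi-\bar\pi)^{[k]}$ satisfy
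$$\begin{aligned}W-W\circ A_K&=2(A_Kx)^\top P\chi(x,Kx),\\ M\varrho+\tfrac12(\partial W)\circ A_K&=-B^\top P\chi(x,Kx)-(A_Kx)^\top P\chi_u(x,Kx).\end{aligned} \tag{10}$$

*Scaling.* Write $f=\operatorname{col}(f_1,f_2)$ and put $f^\epsilon(y,\zeta,u)=\operatorname{col}(\epsilon f_1,f_2)(y/\epsilon,\zeta,u/\epsilon)$. By uniqueness, the solution of (4) for $f^\epsilon$ is
$$\epsilon^2V(y/\epsilon,\zeta;P_{11},P_{12}/\epsilon),\qquad \epsilon\,\pi(y/\epsilon,\zeta;P_{11},P_{12}/\epsilon). \tag{11}$$
We call the total degree of a term in $(y,u,P_{12})$ its *grade*.

**Step 1: if $n_2\ge1$, then $f_1$ is affine in $(y,u)$ and $f_2$ depends only on $\zeta$.**

Let $\bar f$ consist of the terms of $f_1$ of grade at most one and the terms of $f_2$ of grade zero. Then $\bar f^\epsilon$ is polynomial in $\epsilon$, and so are the coefficients of its solution. By (11), $\bar V$ has grade at most two and $\bar\pi$ has grade at most one.

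Suppose $f\ne\bar f$, and let $\chi,W,\varrho$ be as in (10). Let $r$ be the least integer such that $\chi_1$ has grade at most $r+1$ and $\chi_2$ has grade at most $r$. Then $r\ge1$, and the part $\chi^\sharp$ of exactly these grades is nonzero.

Let $W^\sharp$ and $\varrho^\sharp$ be the parts of $W$ and $\varrho$ of grades $r+2$ and $r+1$. Apply (10) to $f^\epsilon$ and $\bar f^\epsilon$, multiply by $\epsilon^r$, and set $\epsilon=0$. This shows that $W^\sharp$ and $\varrho^\sharp$ solve (10) with $\chi^\sharp$ in place of $\chi$ and with $A_{12}=0$.

The series $\bar V$ and $\bar\pi$ have no terms of these grades, so $W^\sharp$ and $\varrho^\sharp$ are parts of $V$ and $\pi$ themselves. On $\{y=0\}$, they are homogeneous in $P_{12}$ of degrees $r+2\ge3$ and $r+1\ge2$. By (G), $\varrho^\sharp$ vanishes there under (b), and $W^\sharp$ vanishes there under (c).

Suppose $W^\sharp$ had a pole on a resonant hypersurface. By (10), its leading Laurent coefficient in $\delta$ would be a nonzero invariant form $W_0$, and $W_0$ or $(\partial W_0)\circ A_K$ would vanish on $\{y=0\}$. Lemma 3 excludes this. So $W^\sharp$ has no such pole, and neither do its homogeneous parts in $P_{12}$.

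The part of $W^\sharp/2$ of degree zero in $P_{12}$ solves (7) with $d=r+1$ and forcing $\operatorname{col}(\chi_1^\sharp,0)$. Here $U$ is composition with $A_2$, acting on the invariant space of forms in $\zeta$ generated by the coefficients. Lemma 4 gives $\chi_1^\sharp=0$. The part of degree one in $P_{12}$ then solves (7) with $d=r$ and forcing $\operatorname{col}(0,\chi_2^\sharp)$. Hence $\chi_2^\sharp=0$ as well, a contradiction.

**Step 2: $f$ has the form (3).**

If $n_2\ge1$, Step 1 lets us set $\epsilon=0$ in $f^\epsilon$. This gives the plant
$$f^0=\operatorname{col}\big(f_1(y,\zeta,u)-f_1(0,\zeta,0),\ h(\zeta)\big),\qquad h=f_2.$$
Restrict the parameters to $P_{12}=0$. By (11), the solution for $f^0$ consists of the terms of $V$ quadratic in $y$ and the terms of $\pi$ linear in $y$. If $n_2=0$, simply put $f^0=f$.

In both cases the solution for $f^0$ satisfies (F), and its value series has no monomial of degree one in $y$. By Lemma 5, that series has no pole on a resonant hypersurface.

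Compare $f^0$ with the plant $\operatorname{col}(A_1y+bu,h(\zeta))$, whose value series is $y^\top P_{11}y$. If the two plants differed, the first equation of (10) would be an instance of (7), with $d=1$ if $n_2\ge1$ and $d=k$ if $n_2=0$. Lemma 4 would then produce a pole. So the plants coincide.

Returning to $m$ inputs, we have proved (3) along almost every input direction $\bar u$, with $\varphi(\zeta)=f(0,\zeta,0)-A\operatorname{col}(0,\zeta)$. By analyticity and continuity, (3) holds everywhere.

**Step 3: the span $\mathcal E$ of the components of $\varphi\circ h^t$, $t\geq 0$, is finite-dimensional.**

Use the single-input restriction again. By Steps 1 and 2,
$$V=x^\top Px+2y^\top\sigma(\zeta)+\rho(\zeta),$$
where $\sigma$ has order at least two. Put $p=\frac12\nabla_yV$. As in (9), we have $\pi=-b^\top p\circ g$ and $p=[Q_{11}\ Q_{12}]x+A_1^\top p\circ g$. Taking nonlinear parts and eliminating $\pi$ gives
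$$\sigma=A_c^\top\big([P_{11}\ P_{12}]\varphi+\sigma\circ h\big).$$

Let $\mathcal E_k$ be the complexified space of Taylor polynomials of order $k$ of elements of $\mathcal E$, and let $U\psi=\psi\circ h$. Modulo degrees above $k$ in $\zeta$, the form $y^\top\sigma$ solves (7) with $d=0$ and $E=\mathcal E_k$. On all Taylor polynomials of order $k$ without constant or linear term, $U$ has eigenvalues $\mu^\beta$ with $2\le|\beta|\le k$, where $\mu$ lists the eigenvalues of $A_2$.

By Lemma 4, each eigenvalue $\nu$ of $U$ on $\mathcal E_k$ gives a pole of $V$ on the hypersurface where $1/\nu$ is an eigenvalue of $A_c$. Different $\nu$ give different hypersurfaces. By (F) and part 1 of Lemma 5, only finitely many $\nu$ occur as $k$ varies. Since $A_2$ is Schur stable, each of them equals $\mu^\beta$ for only finitely many $\beta$. Hence $\dim\mathcal E_k$ is bounded, and $\mathcal E$ is finite-dimensional. This proves (d).

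**Step 4: (d) implies (a).**

Let $\psi$ be a basis of $\mathcal E$ and put $\Psi(x)=\operatorname{col}(x,\psi(\zeta))$. Both $\varphi$ and $\psi\circ h$ are linear in $\psi$, so $\Psi\circ f=A_z\Psi+B_zu$ globally. The added eigenvalues have the form $\mu^\beta$, so $(A_z,B_z)$ is stabilizable.

The functions $CA_z^t\Psi$ are the iterates of $f(\cdot,0)$. The span of their components contains those of $x$ and $\varphi$, and it is invariant under $f(\cdot,0)$. It therefore contains every component of $\Psi$. These components are linearly independent, so $(A_z,C)$ is observable. ∎

### A.5 Proofs of Theorem 2 and Corollary 1

**Theorem 2.** The sets in question are relatively closed, since Taylor coefficients depend continuously on $\theta$.

First let $A$ be nonresonant. Suppose $V_\theta\in\mathcal H$, or $\pi_\theta\in\mathcal H^m$, on a set of separable weights of positive measure. The first paragraph of the proof of Lemma 2 gives (F). Since $n_2=0$, Step 2 uses only (F) and the Taylor series of $f$. It shows that $f$ is linear near the origin, a contradiction.

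For general weights, write $\ell=\|x\|_{Q'}^2+\|u-K_0x\|_R^2$. The map $\theta\mapsto(K_0,Q',R)$ is a diffeomorphism. By pole placement, each of the countably many algebraic conditions excluded in Definition 1 defines a proper subvariety of gains. So $A+BK_0$ is nonresonant for almost every $K_0$. Apply the separable case to $f(x,K_0x+v)$, with the linear functions added to $\mathcal H$, and use Fubini's theorem. ∎

**Corollary 1.** By coercivity of $\ell$, a diagonal argument and Fatou's lemma, $V_\theta$ is lower semicontinuous. For the same reasons, the set $\mathcal O_\theta(x)$ of optimal inputs is nonempty and compact for $x\in\mathcal N_0$.

Arrange a selection from $\prod_{\theta,x}\mathcal O_\theta(x)$ as a matrix, with $m$ rows for each $\theta$ and one column for each $x\in\mathcal N$. By Theorem 1, no selection has rank at most $d$. Rank at most $d$ is an intersection of closed conditions, each involving finitely many entries. By Tychonoff's theorem, there are finite sets of weights and states on which no selection has rank at most $d$.

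On these finite sets, the inputs $K_\theta\Psi(x)$ always form a matrix of rank at most $d$. Suppose the largest excess cost tended to zero along a sequence of designs. The corresponding matrices would be bounded. By lower semicontinuity, a limit point would be an optimal selection of rank at most $d$, which is impossible. The last statement follows in the same way from Theorem 2. ∎

### A.6 Proof of Theorem 3

**Step 1: reduction to an approximation problem.** By Lemma 1 and compactness, there are $r_1,c_1,c_2>0$ with the following properties for all $\theta\in\Theta$. We have $V_\theta(x)\ge c_1\|x\|^2$ and $\ell(x,u)\geq c_1\|x\|^2$ everywhere. On $\mathcal B_{r_1}$, the functions $V_\theta$ and $\pi_\theta$ are jointly analytic and $V_\theta(x)\le c_2\|x\|^2$. Finally, for $x\in\mathcal B_{r_1}$ and $\|u-\pi_\theta(x)\|\le\|x\|$,
$$\ell(x,u)+V_\theta(f(x,u))-V_\theta(x)\le c_2\|u-\pi_\theta(x)\|^2.$$

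Suppose a model satisfies, for a small $\kappa>0$,
$$\|K_\theta\Psi(x)-\pi_\theta(x)\|\le\kappa\|x\|\qquad\text{on }\Theta\times\mathcal B_{r_1}. \tag{12}$$
Along its closed loop, $V_\theta$ decreases by at least $(1-c_2\kappa^2/c_1)\ell$. The set $\{V_\theta\le c_1r_1^2\}$ is then invariant, and it contains a ball $\mathcal B_r$ independent of $\theta$ and $\kappa$. The quadratic bounds give exponential stability. Summation bounds the cost by $V_\theta(x)/(1-c_2\kappa^2/c_1)$. It remains to achieve (12) for every $\kappa>0$.

Write $\pi_\theta(x)=\Pi(\theta,x)x$, where $\Pi(\theta,x)=\int_0^1D\pi_\theta(sx)\,ds$. The matrix $R\Pi/\operatorname{tr}Q$ is unchanged when $\theta$ is scaled, so it is a continuous function of $(Q\otimes R^{-1},x)$ on a compact set. We approximate it uniformly by a polynomial in these variables. Then $\pi_\theta(x)$ is within $\kappa\|x\|/2$ of a finite sum $\sum_\omega\omega(\theta)\psi_\omega(x)$. Each $\psi_\omega$ is a scalar polynomial that vanishes at zero, and each $\omega$ is a *word*
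$$\omega(\theta)=(R^{-1}E_1^\top QF_1)\cdots(R^{-1}E_j^\top QF_j)\,R^{-1}E_0^\top Qe,$$
with $j\geq0$, $E_l,F_l\in\mathbb R^{n\times m}$ and $e\in\mathbb R^n$. Indeed, matrix units produce any column of $R^{-1}$, multiplied by any $j+1$ entries of $Q$ and any $j$ entries of $R^{-1}$.

**Step 2: the gain of a delay model.** Let $z=\operatorname{col}(z_0,\dots,z_T)$ have blocks in $\mathbb R^n$. Consider the model
$$z_t^+=z_{t+1}+\eta G_{t+1}u,\qquad z_{T+1}=0,\qquad Cz=z_0.$$
It is observable, and it is stabilizable because $A_z$ is nilpotent. Its output sequence is $z+\eta\mathcal Gu$, where $z$ is padded with zeros and $\mathcal G$ is causal convolution with $(G_\tau)_{\tau\geq1}$. Its optimal input sequence is therefore
$$-(R+\eta^2\mathcal G^\top Q\mathcal G)^{-1}\eta\,\mathcal G^\top Qz.$$
For small $\eta$, the Neumann series converges uniformly on $\Theta$. The block of $K_\theta$ that multiplies $z_t$ is
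$$K^{(t)}=\sum_{j\ge0}(-1)^{j+1}\eta^{2j+1}\sum(R^{-1}G_{\tau_1}^\top QG_{\sigma_1})\cdots(R^{-1}G_{\tau_j}^\top QG_{\sigma_j})R^{-1}G_{\tau_0}^\top Q.$$
The inner sum runs over positive lags with
$$\tau_0+\sum_{l\le j}(\tau_l-\sigma_l)=t,\qquad \sum_{l\le i}(\tau_l-\sigma_l)\ge0\quad(1\le i\le j). \tag{13}$$
In particular, $K^{(0)}=0$.

**Step 3: choice of lags.** For each word choose *offsets* $\rho_l^\pm$ and *bases* $\beta_0,\beta_l^\pm$, for $1\le l\le j$, with
$$\rho_1^\pm<\dots<\rho_j^\pm<\beta_0<\beta_1^\pm<\dots<\beta_j^\pm.$$
Take all these numbers, over all words, to be distinct powers of one sufficiently large integer. Set
$$G_{\beta_0}=E_0,\qquad G_{\beta_l^\pm}=E_l,\qquad G_{\beta_l^\pm\mp\rho_l^\pm}=F_l,$$
and let all other $G_\tau$ vanish. For $s\in\{\pm1\}^j$, put $t_s=\beta_0+\sum_ls_l\rho_l^{s_l}$. Choose $T$ larger than all lags and all $t_s$.

A signed sum of at most $2j+1$ lags can equal $t_s$ only if the coefficients of all powers agree. Such a sum must use $\beta_0$ and each $\beta_l^{s_l}$ with a plus sign, and each $\beta_l^{s_l}-s_l\rho_l^{s_l}$ with a minus sign. So $K^{(t_s)}$ has no terms below order $\eta^{2j+1}$. Its term of that order is a sum over the orderings of these lags that satisfy (13). The matrix product belonging to an ordering does not depend on $s$.

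Consider a partial sum in (13). If its bases do not cancel, its sign does not depend on $s$. If they cancel, its sign is $s_l$, where $l$ is the largest index involved. Thus admissibility of an ordering depends on all of $s_1,\dots,s_j$ only if the bases cancel in all $j$ partial sums and the $j$ largest indices are distinct. This forces the ordering of the word $\omega$, which is admissible exactly when every $s_l=1$.

All other orderings cancel in the alternating sum over $s$. Therefore, uniformly on $\Theta$,
$$\sum_ss_1\cdots s_j\,K^{(t_s)}e=(-1)^{j+1}\eta^{2j+1}\big(\omega(\theta)+O(\eta^2)\big).$$

The indices $t_s$ are positive and distinct over all words and signs. Define $\Psi$ by $z_0=x$ and
$$z_{t_s}=(-1)^{j+1}\eta^{-2j-1}s_1\cdots s_j\,\psi_\omega(x)\,e,$$
with all other blocks zero. Then $K_\theta\Psi(x)=\sum_\omega(\omega(\theta)+O(\eta^2))\psi_\omega(x)$. Since $\psi_\omega(x)=O(\|x\|)$ on $\mathcal B_{r_1}$, inequality (12) holds for small $\eta$. ∎
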